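\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cP}{\mathcal{P}}

\title{Minimax regret of state-dependent pricing for a queue with unobserved balking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers arrive at a single exponential server of known rate, see the queue length and a price, and either join or leave unobserved. We determine how much revenue is lost in learning the best queue-length-dependent prices when the joining rate is only known to be nonincreasing in the price and in the queue length. This covers Naor's model with any joint distribution of service values and waiting costs. Prices lie in $[0,1]$, and the manager may turn customers away. We construct an algorithm whose regret over a known horizon of $T$ mean service times is $O(T^{2/3}\log^3T)$, with an absolute constant. It needs no parametric form, smoothness, stability condition or bound on the arrival rate, and the exponent is optimal. For menus of $L\ge2$ prices and a known bound $\rho\in[1/2,\infty]$ on the load, the minimax regret in the worst case over menus is
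\[
\min\Big\{\sqrt{LT/(1-\rho)^+},\ L^{2/5}T^{3/5},\ T^{2/3}\Big\},
\]
up to a factor $O(\log^3T)$. Thus heavy traffic raises the exponent from $1/2$ to $3/5$ for two prices, but leaves it unchanged for a continuum of prices. A lower bound of order $T^{3/5}$ also holds for a continuum of prices and regular demand.
\end{abstract}

\section{Introduction}

The manager of a service system records the customers who join, but rarely those who look at the queue and walk away. Demand must then be inferred from the queue itself. Podorojnyi and Ravner \cite{PR} did this for Naor's model \cite{Naor} with random service values. Assuming a parametric family of values and a known, common waiting cost, they constructed a maximum likelihood estimator and used it to update an admission price.

Their concluding section asks for more. Waiting costs may vary across customers, depend on the service values, or be nonlinear. One could give up the utility model altogether and estimate a separate joining rate at each queue length. The manager then faces infinitely many unknown demand curves. Each can be sampled only when the queue has the corresponding length, and the price charged at one length affects how often all the others are seen. In heavy traffic many lengths matter and the queue mixes slowly.

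We solve this learning problem for a single exponential server, up to logarithmic factors. The benchmark is the best rule that sets a price for every queue length, which earns at least as much as the best static price. With a continuum of prices, learning all the demand curves turns out to have the same worst-case exponent as learning one demand curve with no queue. With a short menu of prices, congestion does change the exponent.

The reason for the first conclusion is structural. A suitable pricing rule that aims at a revenue rate $g$ keeps a long queue nearly critical. At queue length $q$, its joining rate is on average within about $1/q$ of the service rate, and its price is within about $1/q$ of $g$. Long queues therefore leave few prices to choose between. We show that this remains true while the rule is being learned.

\subsection{Statistical model and objective}\label{sec:model}

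A single server works first-come-first-served, with independent exponential service times of known rate. We take the mean service time as the unit of time. Let $Q(t)$ be the number of customers in the system, with $Q(0)=0$. The waiting room is unlimited.

The manager has a closed set of prices $P\subset[0,1]$, of cardinality $L\in\{2,3,\ldots,\infty\}$. At each moment she posts a price from $P$ or closes the entrance. At price $p$ and queue length $q$, customers join at rate $\lambda(p,q)<\infty$. The function $\lambda$ is unknown and nonincreasing in both arguments. The model of \cite{Larsen,PR} is the case
\begin{equation}\label{eq:naor}
\lambda(p,q)=\Lambda\,\Prob\big(R\ge p+C(q+1)\big),
\end{equation}
where $\Lambda$ is the rate of potential arrivals, $R$ is the random service value and $C$ is the waiting cost per unit of time. The manager may know an upper bound $\rho$ on $\lambda$. If she does not, we put $\rho=\infty$.

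A \emph{pricing rule} assigns to each $q$ a price $p_q\in P$ or closure. Put $\xi_0=1$ and $\xi_{q+1}=\xi_q\lambda(p_q,q)$, with $\xi_{q+1}=0$ in case of closure. If $\sum_q\xi_q<\infty$, the rule is stable, and its stationary revenue per unit of time is
\[
\Pi=\frac{\sum_{q\ge0}\xi_{q+1}p_q}{\sum_{q\ge0}\xi_q}.
\]
Let $\Pi^*\le1$ be the supremum of $\Pi$ over stable rules.

A \emph{policy} chooses the action at time $t$ from the past actions and the path of $Q$ before $t$, possibly at random. It sees the times of the transitions but no balking customers. It may depend on $T$, $P$ and $\rho$. Its regret is
\[
\Reg_T=T\,\Pi^*-\E[\text{payments of the customers served by time }T].
\]
Only served customers are counted, so a policy gains nothing by building a backlog.

\subsection{Outline and contributions}

Throughout, with $1/0=\infty$,
\begin{equation}\label{eq:psi}
\psi=\psi(T,L,\rho)=\min\Big\{\sqrt{\tfrac{LT}{(1-\rho)^+}},\ L^{2/5}T^{3/5},\ T^{2/3}\Big\}.
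\end{equation}

\begin{itemize}
\item Section~\ref{sec:alg} constructs the algorithm. It combines confidence bounds for the joining rates with a recursion that either reaches a target revenue or shows that the target cannot be exceeded by much.
\item Section~\ref{sec:upper} proves that the regret is $O(\psi\log^3T)$, uniformly over price sets and monotone joining rates.
\item Section~\ref{sec:lower} proves a lower bound of order $\psi$, for $P=[0,1]$ and for a worst-case menu of each size. The exponents $2/3$ and $3/5$ already occur in model \eqref{eq:naor} with $C$ known. We also show that regular demand does not allow regret of order $\sqrt T$.
\item Section~\ref{sec:examples} applies the results to the extensions proposed in \cite{PR}, and Section~\ref{sec:conc} discusses what remains open.
\end{itemize}

\subsection{Literature review}

Pricing of observable queues began with Naor \cite{Naor}; see \cite{HH} for a survey. Random service values were studied by Larsen \cite{Larsen}. State-dependent prices under known demand are treated in \cite{CF,KR}, and in \cite{KSMP} for general queue-dependent valuations. Solving the optimality equations of a birth-death process forwards, from a guess of the optimal gain, is the method of George and Harrison \cite{GH} and Ata and Shneorson \cite{AS}. Our recursion is of this kind.

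Parametric estimation under unobserved balking is developed in \cite{IRM,PR}. Af\`eche and Ata \cite{AA} learn state-dependent prices when the unknown is the proportion of two customer types. Gradient methods for a static price appear in \cite{CLH}, and in \cite{BHMR} for balking customers with a known joining function.

The closest work is by Chen, Hong and Liu \cite{CHL}. They also consider unknown monotone joining rates, with a menu of $L$ prices. Over $T$ regenerative cycles they obtain regret $O(\sqrt{LT}\log(LT))$ and a lower bound of order $\sqrt{LT}$. They assume a stability margin that holds at every price beyond a fixed queue length, and their bound treats this margin as fixed. They leave open how congestion affects the difficulty of learning, and ask for lower bounds that capture heavy traffic. We remove the stability assumption, allow a continuum of prices, and determine the dependence on the load.

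The two settings are not nested. The model of \cite{CHL} allows state-dependent service rates and has no closing action, and its benchmark is the best rule whose price is nondecreasing in the queue length. Our upper bound also holds against that benchmark. Our heavy-traffic lower bound uses the unrestricted one.

Without a queue, the minimax regret of posted pricing has exponent $2/3$ \cite{KL}, and exponent $1/2$ for regular distributions \cite{SW}. General bounds for optimistic reinforcement learning \cite{JOA} depend on the number of states and the diameter, both infinite here. This dependence has been reduced for speed control \cite{AGR} and admission control \cite{WBZ}, in models without an unknown demand curve for each state. We also borrow two standard tools: confidence bounds for a monotone function built from all intervals, as in \cite{Dumbgen}, and the change-of-measure argument for bandit lower bounds \cite{ACFS}.

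\section{Nonparametric pricing algorithm}\label{sec:alg}

Let $T\ge64$ be an integer, and put
\[
\ell=\log T,\qquad \delta=\psi/T\in[T^{-1/2},T^{-1/3}],\qquad \bar K=\lceil1/\delta\rceil .
\]
All constants in $O(\cdot)$ are absolute. The algorithm uses the grid $\cP$ consisting of the smallest element of each nonempty set $P\cap[j\delta,(j+1)\delta)$, $j\ge0$. Thus $|\cP|\le\min\{L,2/\delta\}$.

\subsection{Prices for a target revenue}

Take a target $g\in(0,1]$ and rates $U:\cP\times\{0,1,\ldots\}\to[0,\infty]$ that are nonincreasing in $q$. Put $y_0=g$. As long as $y_q>0$, compute
\begin{equation}\label{eq:rec}
d_q=\max_{p\in\cP}\Big\{p-g+y_q\Big(1-\frac1{U(p,q)}\Big)\Big\}.
\end{equation}
If $d_q<\delta$, the recursion \emph{stalls} and we stop. Otherwise let $p_q$ be the smallest maximizer, and put
\[
u_q=U(p_q,q),\qquad y_{q+1}=(y_q-d_q)^+ .
\]
A recursion that does not stall first reaches zero at some $K\le\bar K$. We then put $y_q=0$ for $q\ge K$. The resulting rule posts $p_q$ for $q<K$ and closes the entrance for $q\ge K$.

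The number $g-y_{q+1}$ is the opportunity cost assigned to an admission in state $q$. When $U=\lambda$, the rule earns at least $g$ per unit of time. The requirement $d_q\ge\delta$ is what will force the rule to be nearly critical.

\subsection{Confidence bounds for the joining rates}

We group the states into blocks. If the middle term attains the minimum in \eqref{eq:psi}, let $m$ be the least multiple of $4$ with $m\ge\delta^{-1/2}$. Otherwise let $m=\infty$. The blocks are consecutive intervals starting from $0$, and the block that starts at $b$ ends at $b+\lfloor b/m\rfloor$. States below $m$ thus form blocks of their own. Write $q^+$ for the last state in the block of $q$.

For $p\in\cP$ and an interval $I\subset\{0,\ldots,\bar K-1\}$, the \emph{exposure} of $(p,I)$ is the time during which $p$ has been posted with $Q\in I$. When the exposure reaches an integer $n\ge1$, let $N$ be the number of customers who joined during it, and record the bound
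\[
\hat u(p,I,n)=\big(\sqrt{N/n}+3\sqrt{\ell/n}\big)^2 .
\]
Here $N/n$ is the maximum likelihood estimator of a constant joining rate on $I$. Define
\begin{equation}\label{eq:U}
U(p,q)=\min\{\hat u(p,I,n)\text{ recorded so far}:\ I\subset[0,q^+]\},
\end{equation}
with $\min\emptyset=\infty$. This function is nonincreasing in $q$ and in time.

\subsection{Iterative choice of the target}

A \emph{trial} with target $g\in(0,1]$ and time limit $H\le T$ starts with an empty system and no data. It runs the recursion with the rates \eqref{eq:U} at the start and whenever a bound is recorded, and follows the resulting rule in between. It ends when the recursion stalls or after $H$ time units, whichever comes first. For $g\le0$, a trial keeps the entrance closed for $H$ time units and does not stall. The queue length never exceeds $\bar K$.

Let $B=c_0\ell^2\delta T$, where $c_0\ge1$ is the absolute constant of Lemma~\ref{lem:trial} below.

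\begin{algorithm}[H]
\caption{Pricing by revenue targets}\label{alg}
\begin{algorithmic}[1]
\State Set $G=1$ and $k=0$.
\While{the current time $t$ is less than $T$}
\State Run a trial with target $g=G-2B/2^k$ and time limit $\min\{2^k,T-t\}$.
\State Close the entrance until the system is empty.
\State If the trial stalled, set $G=g$. Otherwise set $k=k+1$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Regret bounds}\label{sec:regret}

\noindent\textbf{Assumptions}

\medskip
\noindent\textbf{A1.} The function $\lambda:[0,1]\times\{0,1,\ldots\}\to[0,\infty)$ is nonincreasing in each argument.

\medskip
\noindent\textbf{A2.} $\lambda\le\rho$, where $\rho\in[1/2,\infty]$ is known.

\medskip
Assumption A2 is vacuous for $\rho=\infty$. We do not require that $\lambda(p,q)\to0$ as $q\to\infty$, or that any fixed price keep the queue stable.

\subsection{Upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
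There is an absolute constant $c_1$ such that, for every integer $T\ge64$, every price set $P$ and every $\lambda$ satisfying A1 and A2, Algorithm~\ref{alg} has
\[
\Reg_T\le c_1\,\psi(T,L,\rho)\log^3T .
\]
In particular, under A1 alone, $\Reg_T\le c_1T^{2/3}\log^3T$.
\end{theorem}

\begin{proof}
We use five lemmas, proved in Appendix~\ref{app:upper}. The first two are deterministic. Lemma~\ref{lem:structure} shows that in a long queue the recursion cannot choose a rate much above $1$, and can choose a price far from $g$ only if the queue then drifts down. Lemma~\ref{lem:stall} shows that a stall bounds the optimal revenue.

\begin{lemma}\label{lem:structure}
Suppose that the recursion does not stall, and let $1\le q<K$.
\begin{itemize}
\item[(a)] If $1\le b\le q$, $v\ge u_q$, and $U(p_q,j)\ge v$ for all $j<b$, then $d_q(v+\cdots+v^b)\le1$. In particular, $v\le e^{\ell/(2b)}$.
\item[(b)] $u_q\le e^{\ell/(2q)}$ and $q|p_q-g|\le\ell+4q(1-u_q)^+$.
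\end{itemize}
\end{lemma}

Call $U$ \emph{optimistic} if $U(p,q)\ge\lambda(p,q^+)$ for all $p\in\cP$ and $q\ge0$.

\begin{lemma}\label{lem:stall}
If $U$ is optimistic and the recursion stalls, then $\Pi^*\le g+9\ell\delta$.
\end{lemma}

The other three lemmas concern a single trial and hold conditionally on everything before it. Call a recorded bound \emph{correct} if
\[
\min_{q\in I}\sqrt{\lambda(p,q)}\le\sqrt{\hat u(p,I,n)}\le\max_{q\in I}\sqrt{\lambda(p,q)}+6\sqrt{\ell/n}.
\]
By A1, the function \eqref{eq:U} is optimistic as long as all recorded bounds are correct.

\begin{lemma}\label{lem:conf}
With probability at least $1-2T^{-5}$, all bounds recorded in a trial are correct.
\end{lemma}

Let $\sigma$ be the length of the trial, and $\sigma'$ the minimum of $\sigma$ and the first time an incorrect bound is recorded. Let $\lambda_t$ be the true joining rate at time $t$, which is zero when the entrance is closed.

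\begin{lemma}\label{lem:load}
$\E\int_0^{\sigma'}Q(t)\,|\lambda_t-1|\,dt\le5\ell T$.
\end{lemma}

\begin{lemma}\label{lem:trial}
Let $V$ be the total payment of the customers admitted in the trial, and $D$ the time needed to empty the system afterwards. There is an absolute constant $c_0\ge1$ such that
\[
\E[V-g\sigma-D]\ge-c_0\ell^2\delta T=-B .
\]
\end{lemma}

Put $\gamma=\Pi^*-9\ell\delta$. If $\gamma\le0$ the theorem is immediate, so assume $0<\gamma\le1$. Let stage $k$ consist of the trials run with that value of $k$, and let $k^*$ be the last stage. Each stage $k<k^*$ ends with a trial of length $2^k$, so $2^{k^*}\le T$. A stall lowers $G$ by at least $2/T$, and $G$ stays positive. Hence there are at most $T/2+k^*+1\le T$ trials.

Index the trials by $i$. At most $\bar K$ admitted customers are unserved at time $T$, so Lemma~\ref{lem:trial} gives
\begin{equation}\label{eq:regsum}
\Reg_T\le T\Pi^*+\bar K-\E\Gamma,\qquad \Gamma=\sum_i(g_i\sigma_i+D_i-B).
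\end{equation}
Every term of $\Gamma$ is at least $-3B$, so $\Gamma\ge-3BT$.

By Lemma~\ref{lem:conf}, all bounds in all trials are correct with probability at least $1-2T^{-4}$. Consider this event. Since $\sum_i(\sigma_i+D_i)\ge T$,
\begin{equation}\label{eq:Gamma}
\Gamma\ge\gamma T+\sum_i\big[(g_i-\gamma)\sigma_i-B\big].
\end{equation}
By Lemma~\ref{lem:stall}, a stalled trial has $g_i\ge\gamma$. It therefore contributes at least $-B$ to the sum, and $G\ge\gamma$ at all times.

Let $N_k$ be the number of stalls in stage $k$, and $G_k$ the value of $G$ at its end. For $k<k^*$, the last trial of stage $k$ contributes
\[
(G_k-\gamma)2^k-3B\ \ge\ (G_k-G_{k+1})2^k-3B\ =\ N_{k+1}B-3B .
\]
This pays for the stalls of the next stage. Stage $0$ has no stalls, since $2B\ge1$. A final trial that does not stall contributes at least $-3B$. The sum in \eqref{eq:Gamma} is thus at least $-3B(k^*+1)$, and \eqref{eq:regsum} gives
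\[
\Reg_T\le9\ell\delta T+\bar K+O(B\ell)=O(\ell^3\delta T).\qedhere
\]
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Call $\lambda$ \emph{regular} if $p\mapsto1/\lambda(p,q)\in(0,\infty]$ is convex for every $q$. This is Myerson's condition of a nondecreasing virtual value, with an atom allowed at the top of the support.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_2>0$ and $T_0$ such that the following hold for all $T\ge T_0$ and $\rho\in[1/2,\infty]$. In each part, $\lambda$ satisfies A1 and A2.
\begin{itemize}
\item[(a)] For every finite $L\ge2$ there is a menu of $L$ prices, depending on $T$ and $\rho$, on which every policy has $\Reg_T\ge c_2\psi(T,L,\rho)$ for some $\lambda$.
\item[(b)] Fix a known $C>1$. For $P=[0,1]$, every policy has $\Reg_T\ge c_2T^{2/3}$ for some $\lambda$ of the form \eqref{eq:naor}. Part (a) also holds for $\lambda$ of this form, with $L^{1/5}$ in place of $L^{2/5}$ in \eqref{eq:psi}.
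\item[(c)] For $P=[0,1]$ and $\rho\ge1$, every policy has $\Reg_T\ge c_2T^{3/5}$ for some regular $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
We build a queue in which $J$ prices are equally good in each of $K$ states, and then hide one slightly better price in every state. Let the integers $K\ge1$ and $J\ge2$ satisfy
\begin{equation}\label{eq:KJ}
K\le\rho/(1-\rho)^+,\qquad K^5J\le T,\qquad (KJ)^3\le T .
\end{equation}
Put $\varepsilon=\frac18\sqrt{KJ/T}$, so that $K^2\varepsilon\le1/8$ and $KJ\varepsilon\le1/8$. For $0\le q\le K$ and $1\le i\le J$, define
\[
g=\frac14,\qquad y_q=\frac{K-q}{4K},\qquad w_i=1+3K\varepsilon i\in[1,2],\qquad z_i=\frac14+\frac{1+w_i}{4K}\le1 .
\]
For $q<K$ and $p\in[z_1,z_J]$, let
\begin{equation}\label{eq:base}
\lambda^0(p,q)=\frac{y_q}{p-g+y_{q+1}},\qquad\text{so that}\qquad\lambda^0(z_i,q)=\frac{K-q}{K-q+w_i}.
\end{equation}
Let $A_1=[0,z_1]$ and $A_i=(z_{i-1},z_i]$ for $i\ge2$. For $\theta=(\theta_0,\ldots,\theta_{K-1})\in\{1,\ldots,J\}^K$, put
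\[
\lambda_\theta(p,q)=\lambda^0(z_i,q)\big(1-\varepsilon\mathbf 1\{i\ne\theta_q\}\big),\qquad p\in A_i,\ q<K,
\]
and $\lambda_\theta(p,q)=0$ if $p>z_J$ or $q\ge K$. The next two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:family}
Every $\lambda_\theta$ satisfies A1 and A2. If $T\ge T_0$ and $P$ contains $z_1,\ldots,z_J$, then the regret of any policy, averaged over $\theta$, is at least an absolute positive constant times $\sqrt{KJT}$.
\end{lemma}

\begin{lemma}\label{lem:variants}
\begin{itemize}
\item[(a)] If $K^5J^3\le T$ and $C>1$, then each $\lambda_\theta$ agrees for $p\le z_J$ with a function of the form \eqref{eq:naor} with $\Lambda=K/(K+1)$. If $K=1$, they agree for all $p\in[0,1]$.
\item[(b)] If $J=2$, redefine $1/\lambda_\theta(\cdot,q)$ on $(z_1,z_2)$ by linear interpolation for each $q<K$. The resulting functions are regular, and Lemma~\ref{lem:family} holds for them.
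\end{itemize}
\end{lemma}

For part (a), take $J=\min\{L,\lfloor T^{1/3}\rfloor\}$ and the largest $K$ allowed by \eqref{eq:KJ}. Then $K\ge1$, and
\[
KJ\ge\tfrac14\min\{L/(1-\rho)^+,\ L^{4/5}T^{1/5},\ T^{1/3}\}=\psi^2/(4T).
\]
Complete $z_1,\ldots,z_J$ to a menu of size $L$ with prices below $z_1$, and apply Lemma~\ref{lem:family}.

For part (b), use Lemma~\ref{lem:variants}(a). When $P=[0,1]$, take $K=1$ and $J=\lfloor T^{1/3}\rfloor$. For a finite menu, keep $J$ as in part (a), and take the largest $K$ with $K\le\rho/(1-\rho)^+$ and $K^5J^3\le T$. These conditions imply \eqref{eq:KJ}, and the last display holds with $L^{2/5}$ in place of $L^{4/5}$ in the minimum.

For part (c), use Lemma~\ref{lem:variants}(b) with $K=\lfloor(T/2)^{1/5}\rfloor$.
\end{proof}

\begin{remark}
The middle term of \eqref{eq:psi} has an informal explanation. Learning $L$ prices separately in $K$ states costs $\sqrt{KLT}$. For all $K$ states to be visited often, their joining rates must lie within about $1/K$ of the service rate. Monotonicity then leaves room for independent changes of size $K^{-2}$ per state, and ignoring these costs $T/K^2$. The two costs balance at $K=(T/L)^{1/5}$.
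\end{remark}

\section{Examples}\label{sec:examples}

In each example, potential customers arrive as a Poisson process of unknown rate $\Lambda$ and have independent, identically distributed types.

\medskip
\noindent\textbf{Unknown service value distribution.} Model \eqref{eq:naor} satisfies A1 for every distribution of $R$ and every $C\ge0$. The distribution may have atoms or heavy tails, and $C$ need not be known.

\medskip
\noindent\textbf{Random and nonlinear waiting costs.} Let a customer's type be a pair $(R,h)$, where $h(q)$ is her expected cost of joining a queue of length $q$ and is nondecreasing in $q$. Then $\lambda(p,q)=\Lambda\Prob(R\ge p+h(q))$ satisfies A1. The case $h(q)=C(q+1)$ allows any joint distribution of $R$ and $C\ge0$. The algorithm never estimates this joint distribution.

\medskip
\noindent\textbf{Noisy queue information.} Suppose that a customer acts on a perceived queue length $\tilde Q$, independent of her type given the true length $q$. If $\tilde Q$ is stochastically nondecreasing in $q$, then $\lambda(p,q)=\Lambda\Prob(R\ge p+h(\tilde Q)\mid q)$ satisfies A1. The distribution of the noise need not be known.

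\medskip
Each of these classes contains the instances of Theorem~\ref{thm:lower}(b). For $P=[0,1]$, the minimax regret over each class therefore lies between $c_2T^{2/3}$ and $c_1T^{2/3}\log^3T$ for large $T$. The same algorithm attains the upper bound in all three.

\section{Conclusions and discussion}\label{sec:conc}

For a single exponential server, monotonicity of demand is enough to learn optimal state-dependent prices from the queue-length process. The regret is bounded uniformly in the load. Up to logarithmic factors, its worst case for a menu of size $L$ grows like $(1-\rho)^{-1/2}$ until it reaches $\min\{L^{2/5}T^{3/5},T^{2/3}\}$, and then stops growing.

These are worst-case statements. The hard menus have prices that move closer together as $T$ grows, and a fixed, well-separated menu may be easier. We have not optimized constants or logarithms, and make no claim about performance at short horizons. The upper bound uses the ability to close the entrance.

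Two subclasses are not fully resolved. For regular demand and $P=[0,1]$, the exponent of $T$ lies between $3/5$ and $2/3$. For model \eqref{eq:naor} with known $C>1$, the exponent of $L$ in the middle regime lies between $1/5$ and $2/5$. Several servers, general service times and social welfare are not treated here.

\appendix
\section{Proofs}

We use three standard facts about a counting process $N$ with bounded predictable intensity $a_t$, up to a bounded stopping time \cite{Bremaud}. The process $N-\int a$ is a martingale with second moment $\E\int a$. For real $s$, the process $\exp\{sN-(e^s-1)\int a\}$ is a supermartingale. If the intensity is changed to $b_t$, with $b_t/a_t$ bounded away from $0$ and $\infty$, the relative entropy of the original law with respect to the new one is $\E\int(a\log(a/b)-a+b)\,dt$.

\subsection{Upper bound (proofs of Lemmas 1--5)}\label{app:upper}

The definition \eqref{eq:rec} can be written as
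\begin{equation}\label{eq:min}
y_q-d_q=\min_{p\in\cP}\{g-p+y_q/U(p,q)\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) For $j<b$ we have $y_{j+1}>0$, so \eqref{eq:min} gives
\[
y_{j+1}\le g-p_q+y_j/v,\qquad y_q-d_q\ge g-p_q+y_q/v .
\]
Subtract, and write $e_j=y_j-y_q$, to get $e_{j+1}+d_q\le e_j/v$. In particular, $v$ is finite. Since $e_b\ge0$, iteration gives $1\ge e_0\ge d_q(v+\cdots+v^b)$. The last claim follows from $d_q\ge\delta\ge e^{-\ell/2}$.

(b) Part (a) applies with $b=q$ and $v=u=u_q$, which gives the first bound. For the second, note that
\[
p_q-g=d_q+y_q(1/u-1).
\]
If $u\ge1$, then $p_q-g\le d_q\le1/q$ and $g-p_q\le1-1/u\le\ell/(2q)$. If $u<1$, put $w=1/u-1$. Then
\[
u+\cdots+u^q=\frac{1-(1+w)^{-q}}{w}\ge\frac q{1+qw},
\]
so $d_q\le1/q+w$. Hence $0\le p_q-g\le\min\{1,1/q+2w\}$. This is at most $1/q+4(1-u)$, because $w\le2(1-u)$ if $u\ge1/2$, and $4(1-u)>1$ otherwise.
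\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stall}]
Let the stall occur at $q_0$, and put $\tilde y_j=y_{\min\{j,q_0\}}\in(0,g]$. For all $p\in\cP$ and $j\ge0$,
\begin{equation}\label{eq:cert}
\tilde y_{j+1}\le g+\delta-p+\tilde y_j/U(p,j).
\end{equation}
For $j<q_0$ this follows from \eqref{eq:min}. For $j\ge q_0$ it follows from \eqref{eq:min} at $q_0$, the inequality $d_{q_0}<\delta$, and the monotonicity of $U$.

\smallskip
\emph{Step 1: if $U\ge\lambda$, then $\Pi^*\le g+2\delta$.} Each $p\in P$ has a grid price $p'\in(p-\delta,p]$, and $U(p',j)\ge\lambda(p,j)$. Thus
\[
p\le g+2\delta-\tilde y_{j+1}+\tilde y_j/\lambda(p,j).
\]
For any stable rule $(p_j)$ it follows that
\[
\xi_{j+1}p_j\le(g+2\delta)\xi_{j+1}-\xi_{j+1}\tilde y_{j+1}+\xi_j\tilde y_j ,
\]
which also holds when $\xi_{j+1}=0$. Summing over $j$ and using $\xi_0\tilde y_0=g$ gives $\Pi\le g+2\delta$. This proves the lemma when $m=\infty$.

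\smallskip
\emph{Step 2: finite $m$.} Put $\delta'=8\ell/m^2\le8\ell\delta$ and $g'=g+\delta+\delta'$. Since $\ell\ge3$, it suffices to show that $\Pi^*\le g'+2\delta$. Suppose not. Then $g'<1$, and by Step 1 the recursion with target $g'$ and the true rates $\lambda$ does not stall. Denote its values, prices and rates by $x_q$, $p_q$ and $u_q$, and its terminal state by $K$.

Call a pair $(j,q)$ \emph{admissible} if $\tilde y_j\le x_q$. This forces $q<K$. We show by induction that $(im,i(m+1))$ is admissible for every $i\ge0$, which is a contradiction. The case $i=0$ holds because $g\le g'$.

If $(j,q)$ is admissible and $q\ge j^+$, then $U(p_q,j)\ge\lambda(p_q,q)=u_q$. Comparing \eqref{eq:cert} with $x_{q+1}\ge g'-p_q+x_q/u_q$ gives
\begin{equation}\label{eq:lead}
x_{q+1}-\tilde y_{j+1}\ge\delta'+(x_q-\tilde y_j)/u_q .
\end{equation}
In particular, $(j+1,q+1)$ is admissible.

Now suppose that $(im,q)$ is admissible, with $q=i(m+1)$. For $im\le j<(i+1)m$ we have $j^+\le j+i$. Hence $(im+r,q+r)$ is admissible for $0\le r\le m$. Put $e_r=x_{q+r}-\tilde y_{im+r}$. For $r\ge m/4$, Lemma~\ref{lem:structure}(b) gives $1/u_{q+r}\ge a:=e^{-2\ell/m}$. By \eqref{eq:lead}, for $m/2\le r<m$,
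\[
e_r\ge\delta'\,\frac{1-a^{m/4}}{1-a}\ge\frac{\delta'm}{4\ell}=\frac2m .
\]
The decrements of $x$ sum to at most $1$. One of these $m/2$ values of $r$ therefore has $x_{q+r}-x_{q+r+1}\le2/m$. For that $r$, the pair $(im+r,q+r+1)$ is admissible. Applying \eqref{eq:lead} a further $m-r$ times shows that $((i+1)m,q+m+1)$ is admissible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Fix $(p,I,n)$, and stop when the exposure reaches $n$ or the trial ends. Let $N$ be the count and $M$ its compensator at that time. For $a,k>0$, the exponential supermartingale with $e^s=k/a$ bounds $\Prob(N\ge k,\,M\le a)$ when $k>a$, and $\Prob(N\le k,\,M\ge a)$ when $k<a$, by
\[
\exp\{-(k\log(k/a)-k+a)\}\le\exp\{-(\sqrt k-\sqrt a)^2\}.
\]
If the bound is recorded, then $n\min_I\lambda(p,\cdot)\le M\le n\max_I\lambda(p,\cdot)$. Take $a$ to be the upper endpoint and $\sqrt k=\sqrt a+3\sqrt\ell$, and then the lower endpoint and $\sqrt k=\sqrt a-3\sqrt\ell$. If $a=0$ in the first case, or $\sqrt a\le3\sqrt\ell$ in the second, the corresponding failure has probability zero. So the bound is recorded and incorrect with probability at most $2T^{-9}$. There are at most $T^4$ triples $(p,I,n)$.
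\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
Let $t<\sigma'$, with $Q(t)=q\ge1$ and the entrance open. Let $b\ge q/2$ be the first state in the block of $q$. For $j<b$ we have $j^+<q$, so $U(p_q,j)\ge\max\{u_q,\lambda_t\}$. Lemma~\ref{lem:structure}(a), with $v$ equal to this maximum, gives $\lambda_t\le e^{\ell/q}$. Hence, for all $t<\sigma'$,
\[
Q(t)(\lambda_t-1)^+\le\ell\lambda_t .
\]
Admissions exceed departures by at most $\bar K$, so $\E\int_0^{\sigma'}\lambda_t\,dt\le T+\bar K\le2T$.

The drift of $Q^2$ is $2Q(\lambda_t-1)+\lambda_t+\mathbf1\{Q>0\}$. Since $Q(0)=0$ and $\E Q(\sigma')^2\ge0$, it follows that $\E\int_0^{\sigma'}Q(1-\lambda_t)\,dt\le3T/2$. Finally, $|\lambda_t-1|=(1-\lambda_t)+2(\lambda_t-1)^+$, so the expectation in the lemma is at most $3T/2+4\ell T\le5\ell T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
The case $g\le0$ is trivial, so let $g>0$.

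\smallskip
\emph{Step 1: revenue.} Let $W(t)=\sum_{j=1}^{Q(t)}(g-y_j)\ge0$, where $y$ comes from the latest recursion that did not stall. By \eqref{eq:min} and induction on $j$, a decrease of $U$ can only increase each $y_j$. An update of the rule therefore cannot increase $W$.

Let $V(t)$ be the payment of the customers admitted by time $t$. An admission in state $q<K$ raises $V-W$ by $p_q-g+y_{q+1}\ge y_q/u_q$. A departure from state $q$ raises it by $g-y_q$, an expression that vanishes at $q=0$. So the drift of $V-W$ is at least $g-e(t)$, where
\[
e(t)=y_q(1-\lambda_t/u_q)^+\quad\text{if }Q(t)=q<K,\qquad e(t)=0\quad\text{otherwise}.
\]
Consequently $\E V\ge g\,\E\sigma-\E\int_0^\sigma e(t)\,dt$. Moreover, $\E D\le\bar K\le2\delta T$, and $\E\int_{\sigma'}^\sigma e(t)\,dt\le1$ by Lemma~\ref{lem:conf}. It remains to prove that
\begin{equation}\label{eq:goal}
\E\int_0^{\sigma'}e(t)\,dt=O(\ell^2\delta T).
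\end{equation}

\emph{Step 2: estimation error.} We have $y_q\le1$ and $y_q/u_q=p_q-g+y_q-d_q\le1$. Hence $y_q/\sqrt{u_q}\le1$, and
\[
e(t)\le\min\big\{1,\ 2(\sqrt{u_q}-\sqrt{\lambda_t})^+\big\}.
\]
A \emph{cell} is a pair $\kappa=(p,I)$, where $p\in\cP$ and $I\subset\{0,\ldots,\bar K-1\}$ is a maximal interval, inside one block, on which the \emph{level} $\lfloor\sqrt{\lambda(p,\cdot)}/\delta\rfloor$ is constant. The cell is \emph{active} when $p$ is posted and $Q\in I$. Exactly one cell is active whenever the entrance is open.

Suppose that $t<\sigma'$ and the active cell has exposure $\tau\ge1$. Then $\hat u(p,I,\lfloor\tau\rfloor)$ is correct and enters the minimum \eqref{eq:U}. Thus $\sqrt{u_q}-\sqrt{\lambda_t}\le\delta+6\sqrt{2\ell/\tau}$, and $e(t)\le2\delta+17\sqrt{\ell/\tau}$. The last bound also holds for $\tau<1$. Writing $\tau_\kappa$ for the exposure of $\kappa$ at time $\sigma'$ and integrating, we get
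\begin{equation}\label{eq:cells}
\int_0^{\sigma'}e(t)\,dt\le2\delta T+34\sqrt\ell\sum_\kappa\sqrt{\tau_\kappa}.
\end{equation}

\emph{Step 3: the effective number of cells.} We will find deterministic weights $\omega_\kappa\ge1$ such that
\begin{itemize}
\item[(i)] $\omega_\kappa=O(\ell+Q(t)|\lambda_t-1|)$ whenever $\kappa$ is active and $t<\sigma'$;
\item[(ii)] $S:=\sum_\kappa1/\omega_\kappa=O(\ell^2\delta^2T)$.
\end{itemize}
Then Lemma~\ref{lem:load} gives $\E\sum_\kappa\omega_\kappa\tau_\kappa=O(\ell T)$. By the Cauchy--Schwarz inequality,
\[
\E\sum_\kappa\sqrt{\tau_\kappa}\le\Big(S\,\E\sum_\kappa\omega_\kappa\tau_\kappa\Big)^{1/2}=O(\ell^{3/2}\delta T),
\]
and \eqref{eq:goal} follows from \eqref{eq:cells}. There are three cases.

\smallskip
\emph{Case $m=\infty$ and $\delta^2T=L/(1-\rho)$, with $\rho<1$.} The cells are single pairs $(p,q)$. Take $\omega=1+q(1-\rho)$. Property (i) follows from A2, and $S=O(L\ell/(1-\rho))$.

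\smallskip
\emph{Case $m=\infty$ and $\delta^2T=1/\delta$.} Take $\omega=1+q|p-g|$. Here $u_q\ge\lambda_t$, so (i) follows from Lemma~\ref{lem:structure}(b). State $0$ contributes at most $2/\delta$ to $S$. Each interval $[j\delta,(j+1)\delta)$ contains at most one grid price, so a state $q\ge1$ contributes $O(1+\ell/(q\delta))$. Summing over $q<\bar K$ gives $S=O(\ell^2/\delta)$.

\smallskip
\emph{Case $m<\infty$, so that $\delta^2T=L\delta^{-1/2}$.} Here $\delta^{-1/2}\le m\le3\delta^{-1/2}$. Give weight $1$ to the cells with states below $m$. Give any other cell, of level $k$, the weight $1+m|k\delta-1|$. When such a cell is active,
\[
\omega\le1+m\delta+Q(t)|\sqrt{\lambda_t}-1|\le3+Q(t)|\lambda_t-1|,
\]
which proves (i).

The starting points of successive blocks grow by a factor of at least $1+1/m$ from $m$ onwards, so $O(m\ell)$ blocks start below $\bar K$. Fix $p$. The cells that begin at the start of a block contribute $O(m\ell)$ to $S$. Each remaining cell begins at a state where the level drops. By A1 these cells have distinct levels, and there are at most $\bar K$ of them. They contribute at most
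\[
2\sum_{i=0}^{\bar K}\frac1{1+m\delta i}=O\Big(1+\frac\ell{m\delta}\Big).
\]
Summing over $p$ gives $S=O(L\ell\delta^{-1/2})$, as required.
\end{proof}

\subsection{Lower bound (proofs of Lemmas 6 and 7)}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Write $k=K-q\ge1$, and put $\lambda^0(\cdot,K)=0$. By \eqref{eq:base},
\begin{equation}\label{eq:ratios}
\frac{\lambda^0(z_{i+1},q)}{\lambda^0(z_i,q)}=1-\frac{3K\varepsilon}{k+w_{i+1}},\qquad
\frac{\lambda^0(z_i,q+1)}{\lambda^0(z_i,q)}=1-\frac{w_i}{k(k-1+w_i)}\le1-\frac1{k^2}.
\end{equation}
Both ratios are at most $1-\varepsilon$, which gives A1. Also $\lambda_\theta\le K/(K+1)\le\rho$, which gives A2.

\smallskip
\emph{Step 1: the cost of a wrong price.} The rule $p_q=z_{\theta_q}$ satisfies
\[
\xi_{q+1}p_q=g\xi_{q+1}-\xi_{q+1}y_{q+1}+\xi_qy_q,\qquad q<K.
\]
Summing shows that it earns $g$, so $\Pi^*\ge g$.

For any policy, let $V(t)$ be the payment of the admitted customers, and $W(t)=\sum_{j=1}^{Q(t)}(g-y_j)\le K$. In a state $q<K$, with a price in $A_i$, the drift of $V-W$ is
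\[
\lambda_\theta(p,q)(p-g+y_{q+1})+g-y_q\le g-\varepsilon y_q\mathbf1\{i\ne\theta_q\}.
\]
If the entrance is closed or $p>z_J$, the drift is $g-y_q$. In state $K$ it is $g$.

Consider the time up to $T$ spent in the states $q<K/2$, where $y_q\ge1/8$. Let $X$ be the part with zero joining rate, and $Y$ the part with a price in some $A_i$, $i\ne\theta_q$. Then
\begin{equation}\label{eq:loss}
\Reg_T\ge\tfrac18(\varepsilon\E Y+\E X)-K .
\end{equation}

\emph{Step 2: every state below $K/2$ is visited often.} Let $\tau_q$ be the time spent in state $q$ up to $T$, and $a_q\le\tau_q$ the integral of the joining rate over that time. The numbers of transitions $q\to q+1$ and $q+1\to q$ differ by at most one. The compensated difference has second moment $\E(a_q+\tau_{q+1})\le T$. Hence
\[
Z:=\sum_{q<K}|\tau_{q+1}-a_q|\qquad\text{satisfies}\qquad\E Z\le2K\sqrt T .
\]
Since $\tau_q\le\tau_0+Z$ for all $q\le K$, we have $\tau_0\ge T/(2K)-Z$.

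In the states $q<K/2$, every nonzero joining rate is at least $\alpha=(1-\varepsilon)e^{-4/K}$, and $\alpha^q\ge\frac{15}{16}e^{-2}>\frac18$. Thus $a_q\ge\alpha\tau_q-X_q$, where $X_q$ is the part of $X$ spent in state $q$. Iterating gives, with $n=T/(16K)$,
\begin{equation}\label{eq:occ}
\tau_q\ge\tau_0/8-X-Z\ge n-X-2Z,\qquad q<K/2 .
\end{equation}

\emph{Step 3: the best price is not found quickly.} Fix $q<K/2$ and the other coordinates of $\theta$. Stop at $T$ or when the time spent in state $q$ reaches $n$, whichever comes first. Let $N_{q,i}$ be the time spent until then in state $q$ with a price in $A_i$, so that $\sum_iN_{q,i}\le n$. Let $\E_i$ refer to $\theta_q=i$, and $\E_0$ to the model in which all $J$ rates in state $q$ carry the factor $1-\varepsilon$.

Up to this stopping time, the relative entropy of model $0$ with respect to model $i$ is
\[
\lambda^0(z_i,q)\big[(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\big]\E_0N_{q,i}\le\varepsilon^2\E_0N_{q,i}.
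\]
Pinsker's inequality gives $\E_iN_{q,i}\le\E_0N_{q,i}+n\varepsilon\sqrt{\E_0N_{q,i}/2}$. Since $\varepsilon^2n=J/1024$, averaging over $i$ gives
\begin{equation}\label{eq:info}
\frac1J\sum_i\E_iN_{q,i}\le\frac nJ+n\varepsilon\sqrt{\frac n{2J}}\le\frac{3n}4 .
\end{equation}

\emph{Step 4: conclusion.} Let $\E$ now include the average over $\theta$, and put $M=\lceil K/2\rceil$. We have $X+Y\ge\sum_{q<K/2}(\min\{\tau_q,n\}-N_{q,\theta_q})$. By \eqref{eq:occ} and \eqref{eq:info},
\[
\E X+\E Y\ge M\,(n/4-\E X-2\E Z).
\]
As $K\le T^{1/5}$, we have $\E Z\le n/16$ once $T$ exceeds an absolute constant. Then $\E Y+(M+1)\E X\ge Mn/8\ge T/256$. Since $(M+1)\varepsilon\le1$, \eqref{eq:loss} shows that the average regret is at least $\varepsilon T/2048-K$. For a large enough absolute $T_0$ this is at least $\varepsilon T/4096=2^{-15}\sqrt{KJT}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variants}]
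(a) The condition $K^5J^3\le T$ gives $K^2J\varepsilon\le1/8$. With $k=K-q$, \eqref{eq:base} and \eqref{eq:ratios} yield
\[
\lambda_\theta(z_J,q)\ge\Big(1-\frac{4KJ\varepsilon}k\Big)\lambda^0(z_1,q)\ge\Big(1-\frac1{k^2}\Big)\lambda^0(z_1,q)\ge\lambda_\theta(z_1,q+1).
\]
Thus $\lambda_\theta(z_i,q)$ is nonincreasing in the lexicographic order of $(q,i)$. As $C>1$, this is the order of the points $z_i+C(q+1)$, $q<K$. There is therefore a distribution of $R$, supported on these points and $0$, with
\[
\Lambda\Prob\big(R\ge z_i+C(q+1)\big)=\lambda_\theta(z_i,q).
\]
For $p\in A_i$ and $q<K$, the least of these points that is at least $p+C(q+1)$ is $z_i+C(q+1)$. There is no such point if $q\ge K$, or if $q=K-1$ and $p>z_J$. This proves both claims.

(b) For $q<K$, the function $1/\lambda_\theta(\cdot,q)$ is constant on $[0,z_1]$, linear and nondecreasing on $[z_1,z_2]$, and infinite above $z_2$. It is therefore convex, and A1 and A2 are preserved. Redefine $A_1=[0,\bar z]$ and $A_2=(\bar z,z_2]$, where $\bar z=(z_1+z_2)/2$.

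Let $z$ be the element of $\{z_1,z_2\}$ other than $z_{\theta_q}$, and let $p=(1-s)z_{\theta_q}+sz$ with $s\in[0,1]$. Since $1/\lambda^0$ is linear in $p$,
\[
\frac1{\lambda_\theta(p,q)}=\frac1{\lambda^0(p,q)}+\frac{s\varepsilon}{(1-\varepsilon)\lambda^0(z,q)} .
\]
Hence $(1-\varepsilon)\lambda^0\le\lambda_\theta\le\lambda^0$ on $[z_1,z_2]$. As $\lambda^0(p,q)/\lambda^0(z,q)\ge2/3$, we also have $\lambda_\theta\le(1-\varepsilon/4)\lambda^0$ for $s\ge1/2$.

The drift in Step 1 of the previous proof equals $g-y_q(1-\lambda_\theta/\lambda^0)$ on $[z_1,z_2]$, and for $p<z_1$ it is at most its value at $z_1$. So \eqref{eq:loss} holds with $\varepsilon/4$ in place of $\varepsilon$. Step 2 is unchanged.

In Step 3, compare $\theta_q=1$ and $\theta_q=2$ directly. Their nonzero rates $a,b$ in state $q$ satisfy
\[
a\log(a/b)-a+b\le(a-b)^2/b\le2\varepsilon^2 .
\]
The relative entropy is thus at most $2\varepsilon^2n=1/256$. Pinsker's inequality gives $\E_1N_{q,1}+\E_2N_{q,2}\le n+n/\sqrt{512}\le3n/2$, which is the final bound in \eqref{eq:info}. Step 4 then applies with a smaller constant.
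\end{proof}

\end{document}
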